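# Tight Bounds for Fully Dynamic Submodular Maximization with Multi-Knapsack Constraints and Small Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular maximization subject to a $d$-knapsack constraint (SMDK) models the selection of representative data under several budgets. Wang, Li and Tan gave algorithms for SMDK in append-only streams and over sliding windows, and left arbitrary insertions and deletions open. In this paper, we determine up to a constant factor the best approximation ratio in that setting for monotone functions and small costs. Suppose that all costs lie in $[\gamma,\delta]$ with $\delta\le 1/(C_0\ln^2(6d))$, where $C_0$ is an absolute constant. For randomized algorithms that make $Q\ge\gamma^{-2}$ amortized function calls per update against an oblivious adversary, the best ratio is

$$\Theta\left(\frac{1}{\min\{\delta/\gamma,\ \log(2+d/\log Q)\}}\right).$$

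The lower bound is unconditional and holds even if the update sequence is known in advance. It also shows that every constant ratio requires $n^{\Omega(1)}$ calls per update on some sequences of $n$ updates with $d=O(\log n)$ knapsacks and costs $\Theta(1/\log n)$. For such costs, a ratio of $1-1/e-\varepsilon$ is available in the batch setting.

## 1 Introduction

Many data management tasks, including summarization, recommendation and influence maximization, ask for a small set of elements that represents a large collection. The utility of such a set is commonly monotone and submodular, and the selection must often respect several budgets at once. This leads to submodular maximization (SM) subject to a $d$-knapsack constraint (SMDK). When the collection changes, the solution should be updated with few calls to the utility function.

Wang, Li and Tan [16] study two kinds of change. When each cost is a small fraction of the budget, their KnapStream algorithm has ratio about $\frac1{1+d}$ in append-only streams, and their KnapWindow algorithm has ratio about $\frac1{2(1+d)}$ over sliding windows. They close by proposing the fully dynamic setting, where any element may be inserted or deleted at any time.

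There are two reasons to hope for a ratio independent of $d$ in this setting. First, the batch problem with small costs admits the ratio $1-1/e-\varepsilon$ for any number of knapsacks [8]. Second, deletions cost only a constant factor under cardinality and matroid constraints [4, 10, 13, 14]. We show that they cost a logarithmic factor for SMDK.

Below, $\gamma$ and $\delta$ are the lower and upper bounds on costs, as in [16], and the adversary is oblivious. Our contributions are the following.

- We give a fully dynamic algorithm, KnapDynamic, for $\delta\le 1/(2\ln(6d))$. For any integer $1\le s\le d$, it has ratio $\Omega(1/\log(2d/s))$ and makes $O(4^s\gamma^{-1}\log^2\gamma^{-1})$ expected calls per update. (Section 4)
- Our main result is a lower bound. Even with $2^{\sqrt d/2}$ amortized calls per update, costs $O(1/\sqrt d)$ and at most $2^d$ updates, the best ratio is $O(1/\log d)$. Any constant ratio requires polynomially many calls per update in the sequence length $n$, already for $d=O(\log n)$. (Section 5)
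- We show that the two bounds match up to an absolute constant whenever $\delta\le1/(C_0\ln^2(6d))$ and at least $\gamma^{-2}$ calls per update are allowed. (Section 5.3)

## 2 Related Work

We review three lines of work: (1) SM in the batch setting, (2) SM in data streams, and (3) SM in the fully dynamic setting.

**SM in the batch setting.** The greedy algorithm has ratio $1-1/e$ under a cardinality constraint [15]. Kulik et al. [12] obtain $1-1/e-\varepsilon$ for any fixed number of knapsacks. Chekuri et al. [8] obtain the same ratio for arbitrary $d$ when $\delta$ is at most a small constant times $\varepsilon^2/\log d$. Azar and Gamzu [2] handle packing constraints with exponential prices, which were used earlier for online routing [1]. Our algorithm uses such prices, and its rounding analysis follows the correlation argument of Bansal et al. [5].

**SM in data streams.** Yu et al. [17] give a one-pass algorithm for SMDK with ratio about $\frac1{1+2d}$, which [16] improves for small costs. For one knapsack, the ratio $1/2-\varepsilon$ was recently attained [18]. For online packing with free disposal and small costs, Chan et al. [7] prove a loss of $\Omega(\log\kappa/\log\log\kappa)$, where $\kappa$ is the column sparsity. Our hard instance shares with theirs the idea of phases, each containing one hidden good choice. However, an online algorithm loses a rejected element forever. A dynamic algorithm keeps every element and can reconsider it once later costs are known, so the good choice must also be hidden by the utility function.

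**SM in the fully dynamic setting.** Lattanzi et al. [13] and Monemizadeh [14] achieve $1/2-\varepsilon$ under a cardinality constraint. Banihashem et al. [4] and Dütting et al. [10] achieve $1/4-\varepsilon$ under a matroid constraint. We maintain our candidate solutions by a variant of the random leveling method of [4]. Chen and Peng [9] prove that the ratio $1/2+\varepsilon$ needs polynomially many calls per update under a cardinality constraint. We borrow their depth-first update sequence and their way of making large queries useless. A recent paper [19] proves a superpolylogarithmic lower bound for a particular constant ratio under matching constraints. Bhattacharya et al. [6] give partially dynamic algorithms and conditional time lower bounds for packing linear programs.

We know of no earlier query lower bound that excludes every constant ratio for randomized fully dynamic monotone SM under a constraint whose batch version has a constant ratio. The new ingredient is a family of cost vectors in which many large sets take turns being cheap, while any two of these sets have constant intersection. We combine it with a variant of the rank functions of Balcan and Harvey [3].

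## 3 Preliminaries

Section 3.1 defines the utility functions and the constraints. Section 3.2 defines the dynamic model.

### 3.1 Monotone Submodular Functions and $d$-knapsack Constraints

**Monotone submodular functions.** For $f:2^V\to\mathbb R_{\ge0}$, write $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. We assume throughout that $f(\emptyset)=0$ and that $\Delta_f(v|S)\ge\Delta_f(v|T)\ge0$ for all $S\subseteq T$ and all $v$. A *function call* returns $f(S)$ for one set $S$.

**The $d$-knapsack constraints.** Each element $v$ has costs $c_1(v),\dots,c_d(v)\in[\gamma,\delta]$, where $0<\gamma\le\delta<1$. Let $c_j(S)=\sum_{v\in S}c_j(v)$. The family of feasible sets is $\xi=\{S: c_j(S)\le1\text{ for all }j\}$. A feasible set has at most $1/\gamma$ elements.

### 3.2 SMDK in the Fully Dynamic Model

The active set starts empty and undergoes $n$ updates. Each update inserts one element, revealing its costs, or deletes one element. The function and the updates are fixed before the algorithm draws its random bits. The algorithm knows $d$, $\gamma$ and $\delta$, and its memory is unrestricted.

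**Definition 1.** An algorithm is *$\alpha$-approximate* if, on every input and at every time $t$, it returns a feasible set $S_t$ of active elements with $\mathbb E f(S_t)\ge\alpha\,\mathrm{OPT}_t$. It makes *$Q$ amortized calls* if its expected total number of function calls on $n$ updates is at most $Qn$.

We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2. We often use the inequality $e^x-1\le2x$ for $x\in[0,1]$. Table 1 lists the main notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $d,\ \xi$ | the number of knapsacks and the family of feasible sets |
| $\gamma,\ \delta$ | the lower and upper bounds on costs |
| $n,\ V_t$ | the number of updates and the active set after update $t$ |
| $\mathrm{OPT}_t$ | the largest utility of a feasible subset of $V_t$ |
| $\alpha^*(d,\gamma,\delta,Q)$ | the supremum of the ratios achievable with $Q$ amortized calls |

## 4 The Fully Dynamic Algorithm

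We describe KnapDynamic in Section 4.1 and analyze it in Section 4.2. Throughout this section, $\delta\le1/(2\ln(6d))$. In particular, $\delta<1/3$.

### 4.1 The Algorithmic Description

Like KnapStream, the algorithm keeps candidate solutions for several guesses of the optimum. It differs in two respects: (1) the price of a knapsack grows exponentially with its load; (2) candidates may be infeasible, and the output is sampled from a mixture of them.

**Potentials.** Fix an integer $s\in[d]$. Partition the knapsacks into nonempty groups $G_1,\dots,G_s$ of size at most $\lceil d/s\rceil$. Let $\mathcal Y$ be the set of vectors of $s$ positive integers with sum $2s$, so $|\mathcal Y|\le4^s$. For $y\in\mathcal Y$, define

$$\Psi_l(S)=\frac1{|G_l|}\sum_{j\in G_l}e^{c_j(S)},\qquad \Phi_y(S)=\sum_{l=1}^s\frac{y_l}{2s}\Psi_l(S).$$

Thus $\Phi_y(S)=\sum_j\pi_je^{c_j(S)}$ for a probability vector $\pi$ that depends on $y$.

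**Candidates.** For a guess $\rho\in\{2^i:i\in\mathbb Z\}$, let

$$V_t^\rho=\{v\in V_t:\ \gamma\rho/2\le f(\{v\})<2\rho\}.$$

Given $(\rho,y)$, an element $v$ is *eligible* for $S$ if $v\notin S$, $\Phi_y(S)<2$, and

$$\Delta_f(v|S)\ge\frac\rho{10}\big(\Phi_y(S\cup\{v\})-\Phi_y(S)\big).\tag{1}$$

The difference on the right is $\sum_j\pi_je^{c_j(S)}(e^{c_j(v)}-1)$, which grows with $S$. The left side can only shrink as $S$ grows. Hence an element that is ineligible for $S$ is ineligible for every superset of $S$.

Each element receives an independent uniform priority in $[0,1]$ when it is inserted. The candidate $S_{\rho,y}$ is obtained from $\emptyset$ by repeatedly adding the eligible element of $V_t^\rho$ with the smallest priority, until none is eligible. Only guesses with $V_t^\rho\neq\emptyset$ are stored.

**Algorithm 1: KnapDynamic, on the insertion or deletion of $v$**

1. If $v$ is inserted, compute and store $f(\{v\})$.
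2. For each $\rho$ with $\gamma\rho/2\le f(\{v\})<2\rho$ and each $y\in\mathcal Y$, update $S_{\rho,y}$ and its utility (Lemma 2).
3. Take the largest $\rho$ such that $f(S_{\rho,y})\ge\rho/10$ for all $y$. If there is none, return $\emptyset$.
4. Let $\Lambda=\ln(6\lceil d/s\rceil)$. By linear programming, find a distribution on $\mathcal Y$ with $\mathbb E_y\,c_j(S_{\rho,y})\le\Lambda$ for all $j$ (Lemma 3).
5. Put each element $v'$ into $R$ independently with probability $\Pr_y[v'\in S_{\rho,y}]/(4\Lambda)$.
6. Return $R$ if $R\in\xi$, and $\emptyset$ otherwise.

### 4.2 Theoretical Analysis

We first bound the utility and the potential of a candidate (Lemma 1) and the cost of maintaining it (Lemma 2). We then show that the mixture in Line 4 exists (Lemma 3) and can be rounded (Lemma 4). Theorem 1 combines these facts.

**Lemma 1.** *Let $S$ be built from $\emptyset$ by adding eligible elements one at a time. Then $\Phi_y(S)\le3$ and $|S|\le1+1/\gamma$. If $\rho\le\mathrm{OPT}_t<2\rho$ and no element of $V_t^\rho$ is eligible for $S$, then $f(S)\ge\rho/10$.*

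*Proof.* Before the last addition, the potential is below 2 and at least $e^{\gamma(|S|-1)}$. This gives the size bound, and also $\Phi_y(S)\le2e^\delta\le3$.

For the utility, we distinguish two cases.

*Case 1: $\Phi_y(S)\ge2$.* Summing (1) over the additions gives $f(S)\ge\frac\rho{10}(\Phi_y(S)-1)\ge\rho/10$.

*Case 2: $\Phi_y(S)<2$.* Every active singleton is feasible and so has utility below $2\rho$. The elements of an optimal set whose singleton utility is below $\gamma\rho/2$ contribute at most $\rho/2$ in total. Hence some feasible $O\subseteq V_t^\rho$ has $f(O)\ge\rho/2$. Every element of $O\setminus S$ violates (1), so

$$f(O)-f(S)\le\sum_{o\in O\setminus S}\Delta_f(o|S)\le\frac\rho{10}\sum_j\pi_je^{c_j(S)}\cdot2c_j(O)\le\frac{4\rho}{10}.$$

Therefore $f(S)\ge\rho/10$. ∎

The next lemma adapts the leveling method of [4].

**Lemma 2.** *One candidate and its utility can be maintained with $O(\gamma^{-1}\log\gamma^{-1})$ expected calls per update.*

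*Proof.* Let $r=1+\lfloor1/\gamma\rfloor$. Let $v_1,v_2,\dots$ be the selected elements in order, and let $S^i=\{v_1,\dots,v_i\}$. Let $C_i$ be the set of elements of $V_t^\rho$ that are eligible for $S^{i-1}$. These sets decrease with $i$.

We store the utilities of all prefixes, so that an eligibility test takes one call. We also store the *depth* of each element, which is the largest $i$ such that it belongs to $C_i$, or 0 if there is none. A depth can be found by binary search with $O(\log r)$ calls.

Given $S^{i-1}$ and $C_i$, we can rebuild the rest of the structure with $O(|C_i|\log r)$ calls. Scan $C_i$ in increasing order of priority. Append an element if it is eligible for the current set, and otherwise find its depth among the prefixes built so far. This is correct because an ineligible element stays ineligible.

Consider an update of $v$, and compare the selection with $v$ present to the selection with $v$ absent. If $v$ is not selected in the former, the two sequences coincide. If $v=v_i$, they share the prefix $S^{i-1}$, and we rebuild from position $i$. On a deletion, we already know which case applies. On an insertion, we compute the depth of $v$ against the old sequence. We then look for the first position, up to that depth, that is empty or holds an element of larger priority.

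The number of calls is therefore

$$O(\log r)\Big(1+\sum_{i\le r}\mathbf 1[v=v_i]\,|C_i|\Big),$$

where $v_i$ and $C_i$ refer to the selection with $v$ present. The set of elements present does not depend on the priorities. Fix $v_1,\dots,v_{i-1}$, which determine $C_1,\dots,C_i$. The event that this prefix is selected says that $v_l$ has the smallest priority in $C_l$ for every $l<i$. Since $C_i\subseteq C_l\setminus\{v_l\}$, this event is invariant under permutations of the priorities within $C_i$. So $v_i$, if it exists, is conditionally uniform in $C_i$, and each term of the sum has expectation at most 1. ∎

**Lemma 3.** *The distribution in Line 4 exists.*

*Proof.* Let $w$ be a probability vector on $[s]$. The positive integers $\lfloor sw_l\rfloor+1$ have sum at most $2s$, so some $y\in\mathcal Y$ has $y_l\ge sw_l$ for all $l$. For this $y$, Lemma 1 gives

$$\sum_lw_l\Psi_l(S_{\rho,y})\le2\Phi_y(S_{\rho,y})\le6.$$

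By the minimax theorem, some distribution on $\mathcal Y$ satisfies $\mathbb E_y\Psi_l(S_{\rho,y})\le6$ for every $l$. For $j\in G_l$, Jensen's inequality then gives $\mathbb E_yc_j(S_{\rho,y})\le\ln(6|G_l|)\le\Lambda$. ∎

**Lemma 4.** *Let $\Lambda\ge1$, and let $S$ be a random set with $\mathbb Ec_j(S)\le\Lambda$ for all $j$. Let $R$ contain each $v$ independently with probability $q_v=\Pr[v\in S]/(4\Lambda)$. Then $\mathbb E\big[f(R)\mathbf 1[R\in\xi]\big]\ge\mathbb Ef(S)/(10\Lambda)$.*

*Proof.* Order the elements, and let $R_{<v}$ be the part of $R$ before $v$. Then $\mathbb Ef(R)=\sum_vq_v\,\mathbb E\Delta_f(v|R_{<v})$. Taking $S$ independent of $R$, we obtain

$$\mathbb Ef(S)\le\mathbb Ef(R)+\sum_v4\Lambda q_v\,\mathbb E\Delta_f(v|R)\le(1+4\Lambda)\,\mathbb Ef(R).\tag{2}$$

Since $\mathbb Ec_j(R)\le1/4$, we have

$$\mathbb Ee^{c_j(R)/\delta}\le\prod_v\big(1+2q_vc_j(v)/\delta\big)\le e^{1/(2\delta)}.$$

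Markov's inequality gives $\Pr[c_j(R)>1-\delta]\le e^{1-1/(2\delta)}\le1/(2d)$. Thus $\Pr[R\cup\{v\}\in\xi]\ge1/2$ for every $v$.

Both $\Delta_f(v|R_{<v})$ and $\mathbf 1[R\cup\{v\}\in\xi]$ are nonincreasing functions of $R\setminus\{v\}$. By Harris's inequality [11], two nonincreasing functions of independent bits have nonnegative covariance. Hence

$$\mathbb E\big[f(R)\mathbf 1[R\in\xi]\big]=\sum_vq_v\,\mathbb E\big[\Delta_f(v|R_{<v})\,\mathbf 1[R\cup\{v\}\in\xi]\big]\ge\tfrac12\mathbb Ef(R).$$

Together with (2), this proves the lemma. ∎

**Theorem 1.** *If $\delta\le1/(2\ln(6d))$ and $s\in[d]$, then KnapDynamic is $\frac1{200\ln(6\lceil d/s\rceil)}$-approximate and makes $O(4^s\gamma^{-1}\log^2\gamma^{-1})$ expected calls per update.*

*Proof.* Suppose $\mathrm{OPT}_t>0$. By Lemma 1, the guess with $\rho\le\mathrm{OPT}_t<2\rho$ passes the test in Line 3. So the chosen guess exceeds $\mathrm{OPT}_t/2$, and all of its candidates have utility at least $\mathrm{OPT}_t/20$. Lemmas 3 and 4 give the ratio.

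An update affects $O(\log\gamma^{-1})$ guesses, each with at most $4^s$ candidates. Lines 3–6 make no calls. Lemma 2 now gives the number of calls. ∎

## 5 The Lower Bound

We construct the hard instance in Section 5.1 and analyze it in Section 5.2. In Section 5.3, we derive the tight tradeoff and compare it with the append-only setting.

### 5.1 The Description of the Instance

The instance has $L$ levels of rapidly decreasing size. While a block of elements at one level stays active, the levels below it are replaced many times. Each replacement makes different knapsacks scarce, so that a different subset of the block is cheap.

Normally the cheap subset has little utility. It may, however, contain $k$ hidden elements of high utility, and checking for them costs far more than the replacement pays for. Moreover, each element is cheap in many replacements on average, and a check made for one replacement is of little use for the others. If every level has hidden elements at the same moment, the optimum is larger by a factor $\Omega(L)$.

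Fix integers $L\ge1$, $a\ge10$ and $k\ge72L^2$, and put $b=k/L\ge72L$.

**Patterns.** For a word $z\in[32]^m$ and a matrix $M_p\in\{0,1\}^{m\times32}$, let

$$\mathrm{hit}(p,z)=\sum_{j=1}^mM_p(j,z(j)).$$

A *pattern of order $A$* has $m=8A$ and $N=2^{9A}$. It consists of a set $Z\subseteq[32]^m$ of $N$ words and of $N$ matrices $M_p$, indexed by a set $P$. We require that the sets

$$X_z=\{p:\mathrm{hit}(p,z)=0\}\ \subseteq\ Y_z=\{p:\mathrm{hit}(p,z)\le m/64\}$$

satisfy, for all distinct $z,z'\in Z$,

$$|X_z|\ge2^{A-1},\qquad|Y_z\cap Y_{z'}|\le18.\tag{3}$$

Lemma 5 shows that patterns exist. Level $i\in[L]$ uses a pattern $(Z_i,P_i)$ of order $a_i=10^{L-i}a$, with parameters $m_i=8a_i$ and $N_i=2^{9a_i}$. Since $m_i$ divides $m_1$, we extend its words and matrices periodically to all $j\in[m_1]$.

**Elements and costs.** A *node* of level $i$ is a tuple $u=(z_1,\dots,z_{i-1})\in Z_1\times\dots\times Z_{i-1}$. Its *block* is $V_u=\{u\}\times P_i$. The ground set is the union of all blocks.

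There is one knapsack for each pair $(j,w)\in[m_1]\times[32]^L$. The element $(u,p)$ of level $i$ is *heavy* in $(j,w)$ if

$$w_l=z_l(j)\ \text{ for all }l<i,\qquad\text{and}\qquad M_p(j,w_i)=1.$$

An element costs $1/(2k)$ in the knapsacks where it is heavy, and $1/(2Lk)$ in all others.

**The update sequence.** We visit the root, which is the empty tuple. A visit to a node $u$ of level $i$ has three steps:

1. Insert the elements of $V_u$.
2. If $i<L$, visit $(u,z)$ for every $z\in Z_i$.
3. Delete the elements of $V_u$ in reverse order.

Let $T=N_1\cdots N_L=2^{a(10^L-1)}$. Since $N_{i+1}\cdots N_L=2^{a_i-a}$, we have

$$n=2\sum_{i=1}^LN_1\cdots N_i\le4T,\qquad N_1\cdots N_i\cdot2^{a_i}=2^aT\quad\text{for all }i.\tag{4}$$

**The utility functions.** Let $\mathcal F=(F_z)_{z\in Z}$ be a family of subsets of $P$ whose pairwise intersections have size at most 18. For $J\subseteq Z$, write $F(J)=\bigcup_{z\in J}F_z$. In the spirit of [3], define for $S\subseteq P$

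$$H_{\mathcal F}(S,J)=|S\cup F(J)|-\sum_{z\in J}(|F_z|-b),\qquad g_{\mathcal F}(S)=\min\Big\{k,\ \min_{|J|\le4L}H_{\mathcal F}(S,J)\Big\}.$$

For a pattern, let $g$ be the function given by the family $(Y_z)_{z\in Z}$. For $z\in Z$ and a $k$-element set $K\subseteq X_z$, let $g^{z,K}$ be the function obtained after replacing the single set $Y_z$ by $Y_z\setminus K$.

Let $g_u$ be the function $g$ of the pattern at the level of $u$, and let $S_u=\{p:(u,p)\in S\}$. The *reference function* is

$$f_0(S)=\min\Big\{Lk,\ \sum_ug_u(S_u)+\frac{|S|}L\Big\}.$$

As in [9], the linear term and the cap give all large sets the same value.

The random *planted function* $f_1$ is defined when $k\le2^{a-1}$. Choose $(z_1,\dots,z_L)$ uniformly from $Z_1\times\dots\times Z_L$, and let $u_i=(z_1,\dots,z_{i-1})$. For each $i$, choose a uniform $k$-element set $K_i\subseteq X_{z_i}$. Then replace each $g_{u_i}$ by $g^{z_i,K_i}$ in the formula for $f_0$.

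Let $t^*$ be the time at which the insertion of $V_{u_L}$ ends. The active set at that time is $V_{u_1}\cup\dots\cup V_{u_L}$.

### 5.2 Theoretical Analysis

We first show that patterns exist (Lemma 5) and that the functions are submodular (Lemma 6). Next, we describe the effect of planting on one block (Lemma 7). We then show that planting raises the optimum by a factor $\Omega(L)$ (Lemma 8), although a fixed query rarely notices it (Lemma 9). Theorem 2 follows.

**Lemma 5.** *A pattern of order $A$ exists for every integer $A\ge10$.*

*Proof.* Put $\lambda=2^A$, so that $2^m=\lambda^8$ and $N=\lambda^9$. At most $2^m32^{m/2}=2^{7m/2}$ of the $2^{5m}$ words lie within Hamming distance $m/2$ of a given word. A greedy choice therefore gives a set $Z$ of $N\le2^{3m/2}$ words with pairwise distance at least $m/2$. Choose all entries of all matrices independently and uniformly.

The size of $X_z$ is binomial with mean $N2^{-m}=\lambda$. By the Chernoff bound, the probability that some $X_z$ has size below $\lambda/2$ is at most $\lambda^9e^{-\lambda/8}<1/2$.

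For $z\ne z'$, there are at least $3m/2$ distinct cells of the form $(j,z(j))$ or $(j,z'(j))$. Fix $3m/2$ of them, and let $B$ count the ones of $M_p$ in these cells. If $p\in Y_z\cap Y_{z'}$, then $B\le m/32$. Using $\log(33/32)\le1/16$, we get

$$\Pr[B\le m/32]\le32^{m/32}\,\mathbb E\,32^{-B}=2^{5m/32}(33/64)^{3m/2}\le2^{-5m/4}=\lambda^{-10}.$$

Hence $\Pr[|Y_z\cap Y_{z'}|\ge19]\le(N\lambda^{-10})^{19}=\lambda^{-19}$. There are fewer than $\lambda^{18}$ pairs of words. So (3) holds with positive probability. ∎

**Lemma 6.** *The function $g_{\mathcal F}$ is monotone and submodular, and $g_{\mathcal F}(\emptyset)=0$. The same holds for $f_0$ and $f_1$.*

*Proof.* We omit the subscript $\mathcal F$. Inclusion–exclusion gives $\sum_{z\in J}|F_z|-|F(J)|\le18\binom{|J|}2$. For $|J|\le4L$, this is at most $36L|J|\le b|J|/2$. Thus

$$H(S,J)\ge|S\setminus F(J)|+b|J|/2\qquad\text{whenever }|J|\le4L.\tag{5}$$

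Since $H(\emptyset,\emptyset)=0$, we get $g(\emptyset)=0$. Monotonicity follows from that of $H(\cdot,J)$. Also, if $g(S)<k$, then (5) shows that every minimizing $J$ has $|J|<2k/b=2L$.

To prove submodularity, take two sets $S$ and $S'$.

*Case 1: $g(S)=k$ or $g(S')=k$.* Say $g(S)=k$. Then $g(S\cup S')\le g(S)$ and $g(S\cap S')\le g(S')$.

*Case 2: both values are below $k$.* Let $J$ and $J'$ be minimizers. Then $|J\cup J'|\le4L$. The sets $S\cup F(J)$ and $S'\cup F(J')$ have union $S\cup S'\cup F(J\cup J')$, and their intersection contains $(S\cap S')\cup F(J\cap J')$. The remaining term of $H$ is additive in $J$. Hence

$$g(S)+g(S')\ge H(S\cup S',J\cup J')+H(S\cap S',J\cap J')\ge g(S\cup S')+g(S\cap S').$$

Finally, monotone submodular functions are closed under sums and under truncation at a constant. ∎

**Lemma 7.** *For every pattern, the following hold.*

1. *$g(S)\le b+|S\setminus Y_z|$ for all $S\subseteq P$ and $z\in Z$.*
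2. *$g^{z,K}(K)=k$.*
3. *For every $S\subseteq P$, there is a set $\mathcal W(S)\subseteq Z\times P$ of size at most $74L^2|S|$ such that $g^{z,K}(S)=g(S)$ for all $(z,K)$ with $(\{z\}\times K)\cap\mathcal W(S)=\emptyset$.*

*Proof.* For the first claim, take $J=\{z\}$.

Let $H$ and $H'$ belong to $g$ and $g^{z,K}$, respectively. The set $K$ avoids $Y_z\setminus K$ and meets each other $Y_{z'}$ in at most 18 points. By (5), $H'(K,J)\ge k-18|J|+b|J|/2\ge k$ whenever $|J|\le4L$. This proves the second claim.

For the third claim, note that $H'(S,J)=H(S,J)$ if $z\notin J$. If $z\in J$, the size of the set indexed by $z$ drops by $k$, and the union loses the points of $K$ that nothing else covers. So

$$H'(S,J)-H(S,J)=\big|K\cap\big(S\cup Y(J\setminus\{z\})\big)\big|.\tag{6}$$

In particular, $g\le g^{z,K}\le k$. If $S=\emptyset$ or $g(S)=k$, we may take $\mathcal W(S)=\emptyset$. Otherwise, fix a minimizer $J$ for $g(S)$, which has $|J|<2L$, and set

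$$\mathcal W(S)=\big\{(z',p):\ z'\in J,\ p\in Y_{z'}\cap\big(S\cup Y(J\setminus\{z'\})\big)\big\}.$$

Its size is at most $2L(|S|+36L)\le74L^2|S|$. If it avoids $\{z\}\times K$, then either $z\notin J$ or the right side of (6) vanishes. In both cases, $g^{z,K}(S)\le H'(S,J)=g(S)$. ∎

**Lemma 8.** *At time $t^*$, the optimum is $Lk$ under $f_1$ and at most $131k$ under $f_0$.*

*Proof.* Let $K=\bigcup_i\{u_i\}\times K_i$. Lemma 7 gives $f_1(K)=Lk$, which is the largest value of $f_1$.

To check feasibility, suppose that $(u_i,p)\in K$ is heavy in $(j,w)$. Then $M_p(j,w_i)=1$, whereas $M_p(j,z_i(j))=0$ because $p\in X_{z_i}$. So $i$ is the first position in which $w$ differs from $(z_1(j),\dots,z_L(j))$. Thus all elements of $K$ that are heavy in one knapsack come from one level. The load of that knapsack is at most $\frac k{2k}+\frac{Lk}{2Lk}=1$.

Now let $S$ be any feasible active set. Consider the $m_1$ knapsacks $\big(j,(z_1(j),\dots,z_L(j))\big)$ for $j\in[m_1]$. The element $(u_i,p)$ is heavy in a fraction $\mathrm{hit}(p,z_i)/m_i$ of them. If $p\notin Y_{z_i}$, its average cost in these knapsacks exceeds $1/(128k)$. Hence $S$ contains at most $128k$ such elements over all levels. Also $|S|\le2Lk$. By Lemma 7,

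$$f_0(S)\le Lb+128k+2k=131k.\qquad∎$$

**Lemma 9.** *For every fixed subset $S$ of the ground set, $\Pr[f_1(S)\ne f_0(S)]\le k^4/(2^an)$.*

*Proof.* If $|S|\ge L^2k$, both values equal $Lk$. Otherwise, consider the triples $(u,z,p)$ with $(z,p)\in\mathcal W(S_u)$. There are at most $74L^2|S|\le74L^4k$ of them. By Lemma 7, the two values can differ only if one of these triples satisfies $u=u_i$, $z=z_i$ and $p\in K_i$, where $i$ is its level. By (3) and (4), a fixed triple of level $i$ does so with probability at most

$$\frac1{N_1\cdots N_i}\cdot\frac k{2^{a_i-1}}=\frac{2k}{2^aT}\le\frac{8k}{2^an}.$$

The union bound and the inequality $592L^4\le k^2$ finish the proof. ∎

**Theorem 2.** *Let $L\ge1$, $a\ge10$, $k\ge72L^2$ and $d\ge a\cdot320^L$ be integers. There is a fixed update sequence with $d$ knapsacks, costs in $\{\frac1{2Lk},\frac1{2k}\}$ and length $2^a\le n\le2^{a10^L}$ that has the following property. If a randomized algorithm is $\alpha$-approximate and makes $Q$ amortized calls on this sequence for every monotone submodular function, then*

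$$\alpha\le\frac{131}L+\frac{(Q+1)k^4}{2^a}.$$

*This holds even if the algorithm knows the sequence and all costs in advance, has unlimited computational power, and may query any subset of the ground set at any time.*

*Proof.* The construction uses $m_132^L\le a\cdot320^L$ knapsacks, and we duplicate one of them until there are $d$. The bounds on $n$ follow from (4). If $k>2^{a-1}$, the claimed bound exceeds 1. So assume $k\le2^{a-1}$.

Run the algorithm on $f_0$, and list all sets that it queries or returns. The list has expected length at most $(Q+1)n$ and is independent of the planting. By Lemma 9, the functions $f_0$ and $f_1$ agree on the whole list except with probability $(Q+1)k^4/2^a$.

When they agree, the run on $f_1$ with the same random bits is identical, and Lemma 8 gives $f_1(S_{t^*})=f_0(S_{t^*})\le131k$. In every case, $f_1(S_{t^*})\le Lk$.

For each fixed planting, the time $t^*$ is fixed and the optimum at that time is $Lk$. Averaging the guarantee of the algorithm over the planting gives

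$$\alpha Lk\le\mathbb Ef_1(S_{t^*})\le131k+Lk\cdot\frac{(Q+1)k^4}{2^a}.\qquad∎$$

### 5.3 Consequences and Discussion

#### 5.3.1 Consequences

**Corollary 1.**

1. *For every constant $\alpha>0$, there is $c>0$ such that, for infinitely many $n$, an $\alpha$-approximate algorithm needs $\Omega(n^c)$ amortized calls on some input with $n$ updates, $d=O(\log n)$ and costs $\Theta(1/\log n)$.*
2. *For every large $d$, an algorithm with at most $2^{\sqrt d/2}$ amortized calls has ratio $O(1/\log d)$, even if $n\le2^d$ and all costs lie in $[1/d,1/\sqrt d]$. In particular, this applies to every algorithm with $\mathrm{poly}(d,\gamma^{-1},\log n)$ amortized calls.*

*Proof.* For the first claim, take $L=\lceil262/\alpha\rceil$, $k=a$ and $d=a\cdot320^L$, and let $a$ grow. Then $\log n=\Theta(a)$, and Theorem 2 gives $Q+1\ge\alpha2^a/(2a^4)$. For the second claim, apply Theorem 2 with $L=\lfloor\frac12\log_{320}d\rfloor$ and $k=a=\lfloor\sqrt d\rfloor$. ∎

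**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $d\ge1$, $0<\gamma\le\delta\le1/(C_0\ln^2(6d))$ and $Q\ge\gamma^{-2}$,*

$$\alpha^*(d,\gamma,\delta,Q)=\Theta(1/D),\qquad\text{where } D=\min\Big\{\frac\delta\gamma,\ \log\Big(2+\frac d{\log Q}\Big)\Big\}.$$

*The implied constants are absolute.*

*Proof.* We first show that $\alpha^*=\Omega(1/D)$. Apply Theorem 1 with $s=\min\{d,\lceil\frac18\log Q\rceil\}$. The number of calls per update is $O(Q^{1/4}\gamma^{-1}\log^2\gamma^{-1})=O(Q^{3/4}\log^2Q)$. This is at most $Q$ when $C_0$ is large, because $Q\ge C_0^2$. The ratio is $\Omega(1/\log(2+d/\log Q))$.

Alternatively, apply Theorem 1 to a single knapsack in which every element costs $\delta$. This also takes at most $Q$ calls, and its solutions belong to $\xi$. An optimal set for $\xi$ splits into at most $3\delta/\gamma$ sets of size at most $\lfloor1/\delta\rfloor$. By subadditivity, the ratio is $\Omega(\gamma/\delta)$. The better of the two algorithms has ratio $\Omega(1/D)$.

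We next show that $\alpha^*=O(1/D)$. This is trivial for $D<18$. Otherwise, set

$$L=\lfloor D/18\rfloor,\qquad k=\lceil1/(2\delta)\rceil\le1/\delta,\qquad a=\lceil5\log Q\rceil\ge10.$$

Theorem 2 applies, for three reasons.

- We have $D\le\log(2+d)\le\frac32\ln(6d)$, so $72L^2\le\frac12\ln^2(6d)\le k$.
- We have $a\cdot320^L\le6\cdot2^{D/2}\log Q\le(2^D-2)\log Q\le d$.
- The costs lie in $[\gamma,\delta]$, since $\frac1{2k}\le\delta$ and $\frac1{2Lk}\ge\frac\delta{2L}\ge\gamma$.

Finally, $k^4\le\gamma^{-4}\le Q^2$. Hence $(Q+1)k^4/2^a\le1/Q\le\gamma/\delta\le1/D$, and so $\alpha^*\le131/L+1/D=O(1/D)$. ∎

#### 5.3.2 Discussion

Deletions are essential to the lower bound. Without them, a standard multiplicative-weights argument (compare [6]) gives a constant ratio if all elements may be stored. We include it for comparison.

**Proposition 1.** *If $\delta\le1/(2\ln(6d))$ and there are no deletions, a constant ratio is achievable with $O(\log^2(6d)\log\gamma^{-1})$ amortized calls.*

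*Proof.* Let $s=d$, $\mu=\ln(6d)$ and $h=\lceil\mu^2\rceil$. For each guess $\rho$, build sets $S_1,\dots,S_h$ in turn. For $S_i$, take the probability vector $w$ with $w_j$ proportional to $\exp\big(\sum_{l<i}c_j(S_l)/\mu\big)$, and choose $y\in\mathcal Y$ with $y_j\ge dw_j$ for all $j$. Test the stored elements of $V_t^\rho$ and then the new arrivals, adding those that are eligible. Close $S_i$ when its utility reaches $\rho/10$.

Each element is tested at most $h$ times for each of $O(\log\gamma^{-1})$ guesses. By Lemma 1, all $h$ sets are closed whenever $\rho\le\mathrm{OPT}_t<2\rho$.

The bound $\Phi_y(S_i)\le3$ implies $c_j(S_i)\le\mu$ and $\sum_jw_jc_j(S_i)\le6$. So each set multiplies $\sum_j\exp\big(\sum_lc_j(S_l)/\mu\big)$ by at most $1+12/\mu$. This sum starts at $d$, and therefore

$$\frac1h\sum_{i=1}^hc_j(S_i)\le\frac{\mu\ln d}h+12\le13\qquad\text{for all }j.$$

Take the largest guess whose sets are all closed, and apply Lemma 4 with $\Lambda=13$ to a uniformly random $S_i$. ∎

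The hard sequence uses only a restricted form of deletion. It always deletes the most recently inserted active element, and every deletion time is known on arrival. Theorem 2 therefore also applies to streams in which each element carries its own expiration time. It says nothing about ordinary sliding windows, where the oldest element expires first.

## 6 Conclusion

In this paper, we studied monotone SMDK under arbitrary insertions and deletions against an oblivious adversary. For $\delta\le1/(C_0\ln^2(6d))$ and $Q\ge\gamma^{-2}$ amortized function calls, we showed that the best approximation ratio is $\Theta(1/\min\{\delta/\gamma,\log(2+d/\log Q)\})$. Thus a loss logarithmic in $d$ is achievable for small costs and is unavoidable in general, although the batch and append-only problems have constant ratios.

Several questions remain. We did not optimize the constants, and the tight bound does not cover larger costs. Our hard sequences are also long, with $d$ polylogarithmic in $n$. It would be interesting to determine the best ratio when $n$ is only quasi-polynomial in $d$.
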